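# Bounded Deterioration Implies Local Two-Step Superlinear Convergence of Projected Structured Secant Methods in Every Unitarily Invariant Norm Except the Trace Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Local convergence theorems for secant methods rest on two separately verified properties: bounded deterioration and the Dennis–Moré condition. We show that the first implies the second. The symmetric secant update may have any rank and may be discontinuous or history dependent. We require only that its deterioration inequality hold for all Hessians near the true one, in a smoothly weighted unitarily invariant norm that is not a multiple of the trace norm. For constrained nonlinear least squares, every such update makes the local phase of the projected structured exact penalty method two-step Q-superlinearly convergent, given a regular solution, accurate starting data and a small threshold in the update test. The exception is real: a rank-two update with bounded deterioration in the trace norm can converge exactly linearly. In projected dimension at least three, we also characterize all the updates that our hypothesis covers.

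**Keywords:** Constrained nonlinear least squares; Exact penalty methods; Structured secant updates; Bounded deterioration; Dennis–Moré condition

## 1. Introduction

We study the constrained nonlinear least squares problem

$$\min \tfrac12\|F(x)\|^2\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge0,\ i\in\mathcal I, \tag{1}$$

through the exact penalty function

$$\psi(x)=\tfrac\mu2\|F(x)\|^2+\sum_{i\in\mathcal E}|c_i(x)|-\sum_{i\in\mathcal I}\min(0,c_i(x)), \tag{2}$$

with $\mu>0$ fixed. Mahdavi-Amiri and Bartels [11] adapted the method of Coleman and Conn [3] to this function.

Let $x^*$ be a local minimizer of $\psi$, and let $c$ collect the constraints active there. Near $x^*$, the other terms of (2) form a smooth function $\psi_0=\frac\mu2\|F\|^2+p$, where $p$ is the signed sum of the violated constraints. Let $\mathcal L=\psi_0-\lambda^{*T}c$ be the Lagrangian. Let the $m$ columns of $Z(x)$ be an orthonormal basis of the null space of the Jacobian $c'(x)$. The projected Hessian splits as

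$$B^*=Z(x^*)^T\nabla^2\mathcal L(x^*)Z(x^*)=Q(x^*)+A^*,\qquad Q=\mu Z^TF'^TF'Z .$$

Since $Q$ is computable from first derivatives, only $A^*$ is approximated, by matrices $A_k$.

Mahdavi-Amiri and Bidabadi [12] sought general conditions on the update of $A_k$ that give two-step superlinear convergence. They proposed two. The first is the bounded deterioration inequality

$$\|A_{k+1}-A^*\|_W\le(1+d_1\gamma_k)\|A_k-A^*\|_W+d_2\gamma_k, \tag{3}$$

where $\|X\|_W=\|W^{-1/2}XW^{-1/2}\|_F$ and $\gamma_k$ bounds the error in the secant data. The second is a Dennis–Moré condition on the projected steps $s_k$:

$$\|(A_k-A^*)s_k\|=o(\|x_{k+1}-x_k\|). \tag{4}$$

They then treated both conditions for each of the BFGS, PSB and DFP formulas.

This division goes back to Broyden, Dennis and Moré [1] and Dennis and Moré [5]. Bounded deterioration gives linear convergence. Condition (4) is then obtained from a sharper inequality, whose proof uses the formula for the update or its least-change property. This is the pattern in the general theories of Dennis and Walker [6] and Martínez [13], in the structured theories [4, 7], and in the projected theory of Nocedal and Overton [14]. The potential function arguments of [2, 16] also use the formula.

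Along a single run, (3) does not imply (4). The classical proofs of (3), however, are valid for all Hessians at once, and an update cannot tell which Hessian produced its data. We show that this is enough. Our results are the following.

- If a secant update has bounded deterioration for all Hessians near $B^*$, in a smoothly weighted unitarily invariant norm other than a multiple of the trace norm, then (4) holds at the updating iterations and the local method is two-step superlinear (Theorem 1). The starting errors and the threshold of the update test must be small. No formula, rank bound or continuity is assumed for the update.
- For $m\ge3$ we characterize these updates completely (Theorem 2).
- For $m\ge3$ and smooth rank-two formulas, stability can replace bounded deterioration, so any norm will do (Theorem 3).
- For the trace norm, the conclusion of Theorem 1 can fail in every dimension $m\ge2$ (Theorem 9).

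To our knowledge, the implication in Theorem 1 is new even for the Frobenius norm and unconstrained problems.

In §2 we state the algorithm, and in §3 we define the updates and error measures. Theorems 1–3 are proved in §4. The counterexample and some applications are in §5, and §6 concludes.

## 2. Exact Penalty Algorithm

As in [12], we consider the final phase, in which the active set has been identified and full steps are taken. A subscript $k$ on a function denotes its value at $x_k$.

**Algorithm 1: Local Phase of the Exact Penalty Method.**

**Step 0:** Choose $x_0$, a symmetric $A_0$, and $\eta,\nu>0$. Set $B_0=A_0+Q_0$ and $k=0$.

**Step 1:** Compute $g_k=Z_k^T\nabla\psi_0(x_k)$ and the least squares solution $\lambda_k$ of $c_k'^T\lambda=\nabla\psi_0(x_k)$.

**Step 2:** Set $h_k=-Z_kB_k^{-1}g_k$ and $x_{k+1}=x_k+h_k-(c_k')^+c(x_k+h_k)$, where $^+$ denotes the pseudoinverse.

**Step 3:** Set $s_k=Z_{k+1}^T(x_{k+1}-x_k)$, $q_k=x_{k+1}-x_k-Z_{k+1}s_k$, and

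$$y_k=Q_{k+1}s_k+Z_{k+1}^T\big[\mu(F'_{k+1}-F'_k)^TF_{k+1}+\nabla p_{k+1}-\nabla p_k+c_k'^T\lambda_k\big].$$

**Step 4:** If

$$\|q_k\|<\eta(k+1)^{-1-\nu}\|s_k\|, \tag{5}$$

choose $B_{k+1}\in U(A_k+Q_{k+1},s_k,y_k)$ and set $A_{k+1}=B_{k+1}-Q_{k+1}$. Otherwise keep both matrices unchanged. Increase $k$ and return to Step 1.

**Remarks.** The rule $U$ is described in §3. Test (5) is due to Nocedal and Overton [14]. Applying $U$ to $A_k+Q_{k+1}$ is the structure principle of [4]. Our $y_k$ is called $y_k^s$ in [12].

## 3. Structured Secant Update Formulas

The matrices $B,\bar B,H$ below are symmetric of order $m$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm tr}$ for the trace norm, the sum of the moduli of the eigenvalues.

A *secant rule* assigns a nonempty set $U(B,s,y)$ of matrices $\bar B$ with $\bar Bs=y$ to each triple with $s\ne0$, $y=Hs$, and $B,H$ near $B^*$. The choice within this set is free, so it may be random or depend on past iterations. The familiar examples are $\bar B=B+\Delta(s,y,B,v)$, where

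$$\Delta(s,y,B,v)=\frac{(y-Bs)v^T+v(y-Bs)^T}{v^Ts}-\frac{(y-Bs)^Ts}{(v^Ts)^2}vv^T. \tag{6}$$

The choices $v=s$, $v=y$ and $v=y+(s^Ty/s^TBs)^{1/2}Bs$ give PSB, DFP and BFGS. Throughout,

$$\delta=\|y-Bs\|/\|s\|.$$

A *unitarily invariant norm* has the form $N(X)=\varphi(\text{eigenvalues of }X)$, where $\varphi$ is a norm on $R^m$ invariant under permutations and sign changes. An *error measure* is a function

$$\rho(B,H)=N(\Phi(B,H)),\qquad \Phi(B,H)=W^{-1/2}(B-H)W^{-1/2}. \tag{7}$$

Here the weight $W=W(B,H)$ is positive definite and smooth ($C^\infty$) near $(B^*,B^*)$, and $W$ and $W^{-1}$ are bounded. We call $\rho$ *regular* if $N$ is not a multiple of the trace norm.

A rule has *bounded deterioration* in $\rho$ if, for all $B,H$ in some neighborhood of $B^*$ and all $s\ne0$, the left side below is defined and

$$\rho(\bar B,H)\le\rho(B,H)\qquad\text{for every }\bar B\in U(B,s,Hs). \tag{8}$$

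**Remarks.** For a rule unchanged by scaling $(s,y)$, inequality (3) reduces to (8) on linear problems as the iterates approach the solution. The weights $W=I$ and $W=H$ give the measures used in [12], and $W=B$ measures the relative error of the inverse.

More generally, let $f$ be smooth with $f(1)=0$ and $f'(1)>0$. Then $N(f(H^{-1/2}BH^{-1/2}))$ has the form (7), with $W=H^{1/2}w(H^{-1/2}BH^{-1/2})H^{1/2}$ and $w(t)=(t-1)/f(t)$. Up to a monotone transformation, this includes the trace–determinant potential of [2].

## 4. Local Convergence

We use the following standard assumptions.

**Assumptions:**

(A1) $F$, $c$ and $p$ have Lipschitz continuous second derivatives near $x^*$.

(A2) $c(x^*)=0$, $\nabla\mathcal L(x^*)=0$, and $c'(x^*)$ has full row rank.

(A3) $Z(x)$ is Lipschitz continuous near $x^*$.

(A4) $B^*$ is positive definite, and $m\ge2$. (For $m=1$ there is only one secant update.)

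**Theorem 1.** *Suppose that (A1)–(A4) hold and that $U$ has bounded deterioration in a regular error measure. For each $\nu>0$ there is $\varepsilon>0$ with the following property. If $\|x_0-x^*\|$, $\|A_0-A^*\|$ and $\eta$ are at most $\varepsilon$, then Algorithm 1 is well defined, $x_k\to x^*$, condition (4) holds along the iterations that pass (5), and*

$$\|x_{k+1}-x^*\|=o(\|x_{k-1}-x^*\|).$$

*If the active constraints are affine or absent, the convergence is one-step Q-superlinear.*

**Theorem 2.** *Let $m\ge3$. A secant rule has bounded deterioration in some regular error measure if and only if there are constants $\theta\in[0,1)$ and $C$, and a smooth positive definite $W=W(B)$, such that the following hold for all $B,H$ near $B^*$.*

*(i) With $y=Hs$, every $\bar B\in U(B,s,y)$ satisfies*

$$\bar B=B+\Delta(s,y,B,Ws)+R,\qquad \|W^{-1/2}RW^{-1/2}\|_{\rm tr}\le\theta\,\frac{|s^T(y-Bs)|}{s^TWs}+C\delta^2. \tag{9}$$

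*(ii) There are a symmetric matrix $S$ and a linear functional $\ell$, both depending on $B$, such that the derivative of $W$ satisfies*

$$W'[X]=WSX+XSW+\ell(X)W\qquad\text{whenever }\operatorname{tr}(W^{-1}X)=0. \tag{10}$$

**Theorem 3.** *Suppose that (A1)–(A4) hold and $m\ge3$. Let $\bar B=B+\Delta(s,y,B,v)$ be unchanged by scaling $(s,y)$, where $v(s,y,B)$ is smooth and $v^Ts\ne0$. Suppose that for each $H$ near $B^*$ there is $C_H$ such that*

$$\|B_j-H\|\le C_H\|B_0-H\|$$

*for all $B_0$ sufficiently close to $H$ and all sequences of updates with $y_j=Hs_j$. Then the conclusions of Theorem 1 hold.*

The proofs have three parts. Lemmas 4 and 5 test an update against many Hessians that fit its data, which gives (9). Lemmas 6 and 7 follow the error while the step direction turns slowly, which gives (10) and its consequences. Lemma 8 then builds a second error measure that decreases by $\delta^2$ at each update. Throughout, $c$ and $C$ without arguments denote positive constants that may change from line to line.

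We often *normalize at* a matrix $P$. This means replacing $s$ by $W(P)^{1/2}s$, $y$ by $W(P)^{-1/2}y$, and each of $B,\bar B,H,W$ by $W(P)^{-1/2}(\cdot)W(P)^{-1/2}$. It preserves (7)–(10), changes $\delta$ by a bounded factor, and makes $W(P)=I$. We then put $u=s/\|s\|$ and decompose a symmetric matrix as

$$D=a\,uu^T+bu^T+ub^T+K,\qquad b^Tu=0,\quad Ku=0. \tag{11}$$

Normalize at $\bar B$ and take $D=B-\bar B$. Then $au+b=(Bs-y)/\|s\|$ and $\bar B=B+\Delta(s,y,B,s)-K$. So (9) is equivalent to $\|D\|=O(\delta)$ together with

$$\|K\|_{\rm tr}\le\theta|a|+O(\delta^2). \tag{12}$$

**Lemma 4.** *Suppose that $N$ is not a multiple of the trace norm. There are $\xi_1>\dots>\xi_{m-1}>0$, numbers $w_1\ge\dots\ge w_{m-1}\ge0$ with mean $\bar w$, and $w_0\in(0,\bar w)$, with the following property. Let $z_1,\dots,z_{m-1},u$ be orthonormal, let $\sigma_i=\pm1$, and put $X=\sum\sigma_i\xi_iz_iz_i^T$. Then, for symmetric $Y$ with $\|Y\|\le c$,*

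$$N(X+Y)\le N(X)+\sum\sigma_iw_i\,z_i^TYz_i+w_0|u^TYu|+C\|Y\|^2. \tag{13}$$

*Proof.* By Alexandrov's theorem [8, §6.4], a convex function has a second-order Taylor expansion almost everywhere. Let $\xi$ be such a point for $\varphi(\cdot,0)$ in the cone $\xi_1>\dots>\xi_{m-1}>0$, and let $w$ be the gradient there.

The subdifferential of $\varphi$ at $(\xi,0)$ is $\{w\}\times[-\omega_0,\omega_0]$ for some $\omega_0\ge0$. Every permutation of $(w,\omega_0)$ has dual norm one, so none has a larger inner product with $(\xi,0)$. Hence $w_1\ge\dots\ge w_{m-1}\ge\omega_0$.

Suppose that $w_1=\omega_0$ for almost every $\xi$. Then $\omega_0(1,\dots,1)$ has dual norm one, so $\omega_0$ is independent of $\xi$ and $\varphi\ge\omega_0\|\cdot\|_1$. Also $\varphi(\xi,0)=\omega_0\|\xi\|_1$ on the closed cone. Thus $\varphi(1,0,\dots,0)=\omega_0$, and the triangle inequality gives $\varphi\le\omega_0\|\cdot\|_1$. This is the excluded case.

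We may therefore choose $\xi$ with $\bar w>\omega_0$, and take $w_0\in(\omega_0,\bar w)$. By upper semicontinuity of the subdifferential, for small $\zeta$ and $t$,

$$\varphi(\xi+\zeta,t)\le\varphi(\xi+\zeta,0)+w_0|t|\le\varphi(\xi,0)+w^T\zeta+w_0|t|+C\|\zeta\|^2 .$$

The eigenvalues of $X$ are simple. Those of $X+Y$ are therefore $\sigma_i\xi_i+z_i^TYz_i$ and $u^TYu$, up to $O(\|Y\|^2)$. This gives (13). ∎

**Lemma 5.** *Let $m\ge2$, and let (8) hold for a regular $\rho$. Then (9) holds with $W(B)=W(B,B)$ and some $\theta<1$. Moreover, let $P,H$ be near $B^*$ with $Ps=Hs$, normalize at $P$, and let $b^Tu=0$. Then, as $t\to0$ from either side,*

$$\rho\big(P+t(bu^T+ub^T),H\big)\ge\rho(P,H)-O(|t|^{3/2}). \tag{14}$$

*Proof.* We first construct test Hessians. Fix $P$ and $s$, normalize at $P$, and let $K$ be symmetric with $Ku=0$. Let $z_i\perp u$ be orthonormal eigenvectors of $K$, ordered by decreasing modulus of the eigenvalue. Give $\sigma_i$ the sign opposite to that eigenvalue. Chebyshev's sum inequality gives

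$$\sum\sigma_iw_i\,z_i^TKz_i\le-\bar w\|K\|_{\rm tr}.$$

For small $\epsilon>0$, put $H=P-\epsilon\sum\mu_iz_iz_i^T$, so that $Hs=Ps$. The matrix $\epsilon^{-1}\Phi(P,H)$ is singular. It differs from $\sum\mu_iz_iz_i^T$ by $O(\epsilon)$, and the same holds for the derivatives in the $\mu_i$. By the inverse function theorem, we can choose $\mu_i=\sigma_i\xi_i+O(\epsilon)$ so that its eigenvalues are exactly $\sigma_i\xi_i$ and $0$. The corresponding unit eigenvectors are $z_i+O(\epsilon)$ and a multiple $\tilde u$ of $W(P,H)^{1/2}u$.

Let $\Phi'$ be the derivative in the first argument at $(P,H)$. Then $\Phi'[D]=D+O(\epsilon\|D\|)$. Since $(P-H)u=0$, we also have exactly

$$\tilde u^T\Phi'[D]\tilde u=u^TDu\,/\,u^TW(P,H)u .$$

Lemma 4 now gives, for $\|D\|\le c\epsilon$,

$$\rho(P+D,H)-\rho(P,H)\le\Lambda(D)+(w_0+C\epsilon)|u^TDu|+C\|D\|^2/\epsilon, \tag{15}$$

where $\Lambda$ is linear and $\Lambda(D)=\sum\sigma_iw_i\,z_i^TDz_i+O(\epsilon\|D\|)$. All constants are uniform in $P$, $s$ and $K$.

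Next consider an update $\bar B\in U(B,s,y)$, and put $D=B-\bar B$. Applying (8) with $H=B+\Delta(s,y,B,s)$ shows that $\|D\|=O(\delta)$. Take $P=\bar B$ and $K$ from (11). The test Hessian satisfies $Hs=y$, so the left side of (15) is nonnegative by (8). The choice $\epsilon=\delta^{1/2}$ yields the rough estimate

$$\|K\|_{\rm tr}\le|a|+C\delta^{3/2}.$$

To prove (14), let $P,H,b$ be as in the statement, and put $D_0=bu^T+ub^T$. Choose $P_t\in U(P+tD_0,s,Ps)$. This update has $a=0$ and $\delta=O(|t|)$. The rough estimate gives

$$P_t=P+tD_0+\Delta\big(s,Ps,P+tD_0,W(P_t)s\big)+O(|t|^{3/2})=P+O(|t|^{3/2}).$$

By (8), $\rho(P+tD_0,H)\ge\rho(P_t,H)$. Since $\rho$ is Lipschitz continuous, (14) follows.

Finally, compare (14) with (15) for $D=tD_0$ and both signs of $t$. This shows that $\Lambda(bu^T+ub^T)=0$ for every test Hessian and every $b\perp u$. For the update $\bar B$ we therefore have $\Lambda(D)=\Lambda(auu^T+K)$, and (15) improves to

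$$(\bar w-C\epsilon)\|K\|_{\rm tr}\le(w_0+C\epsilon)|a|+C\delta^2/\epsilon .$$

Since $w_0<\bar w$, fixing a small $\epsilon$ gives (12) with $\theta<1$. ∎

For a piecewise smooth curve $u(t)$ of unit vectors, consider the equation

$$\dot E=-E\dot u\,v^T-v\,\dot u^TE,\qquad v=\frac{W(H+E)u}{u^TW(H+E)u},\qquad E(0)u(0)=0. \tag{16}$$

It describes the error $E=B-H$ when the step direction turns slowly. Its solutions satisfy $E(t)u(t)=0$. The equation is therefore unchanged by rescaling $u(t)$, and it is preserved by normalization.

**Lemma 6.** *Let $m\ge3$, and let $W(B)$ be smooth and positive definite near $H$. Suppose that $\|E(t)\|\le C\|E(0)\|$ for all curves $u(t)$ and all solutions of (16) with $\|E(0)\|\le c$. Then (10) holds at $H$.*

*Proof.* Normalize at $H$, and let $L$ be the derivative of $W$ there. A *frame* is an orthonormal triple $(u,z_1,z_2)$, with the signs of $z_1$ and $z_2$ ignored. A curve $u(t)$ carries a frame along by $\dot z_i=-(\dot u^Tz_i)u$. To the resulting path of frames we attach the numbers

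$$\alpha_{ij}=-2\int(\dot u^Tz_i)\,u^TL(z_jz_j^T)z_i\,dt,\qquad i,j\in\{1,2\}.$$

They add under concatenation and change sign under reversal.

*Step 1: joining frames.* Two frames with the same $z_1$ are joined by a path of bounded length with $u(t)\perp z_1$. For $m=3$, rotate $(u,z_2)$ in its plane. For $m>3$, first move $u$, orthogonally to $z_1$ and $z_2$, into a plane in $z_1^\perp$ containing the old and new $z_2$. Rotate in that plane, and then move $u$ to its target orthogonally to $z_1$ and the new $z_2$.

To change $z_1$, use these moves to put $u$ in a plane containing the old and new $z_1$, with $z_2$ normal to it, and rotate. Thus any two frames are joined by a path of bounded length. In particular, a closed path can be run from any frame, by going to its base and returning the same way. This does not change the $\alpha_{ij}$.

*Step 2: the $\alpha_{ij}$ vanish on closed paths.* We have $E(t)=TE(0)T^T$, where $\dot T=-v\dot u^TT$ and $T(0)=I$. So (16) preserves inertia. Let $E(0)=\sum_{j\le r}\mu_jz_jz_j^T$ have rank $r\in\{1,2\}$ and small norm $\epsilon$. Let $\Pi$ be the orthogonal projector onto the range of $E$, and let $\varpi$ be the modulus of the product of the nonzero eigenvalues of $E$. Since $\Pi u=0$,

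$$\frac{d}{dt}\log\varpi=\operatorname{tr}(E^+\dot E)=-2v^T\Pi\dot u=-2u^TL(E)\Pi\dot u+O(\epsilon^2\|\dot u\|).$$

On paths of bounded length, $Tz_j(0)=z_j(t)+O(\epsilon)$. Hence $\Pi=\sum_{i\le r}z_iz_i^T+O(\epsilon)$ and $E=\sum_{j\le r}\mu_jz_jz_j^T+O(\epsilon^2)$. The total change of $\log\varpi$ is therefore

$$\sum_{i,j\le r}\alpha_{ij}\mu_j+O(\epsilon^2). \tag{17}$$

Suppose that a closed path has $\alpha_{11}\ne0$. Take $r=1$, with $\mu_1$ of the same sign as $\alpha_{11}$. Then (17) is at least $c\epsilon\ge c\varpi^{1/r}$. Repeat the path, each time starting from an eigenframe of the current $E$. By hypothesis $E$ stays small, yet $\varpi\to\infty$, which is impossible. So $\alpha_{11}=0$, and likewise $\alpha_{22}=0$.

Suppose next that $\alpha_{12}$ or $\alpha_{21}$ is nonzero. If only one is, append the same path with $z_1$ and $z_2$ interchanged, so that both are. Take $r=2$, with $\mu_2$ and $\mu_1$ having the signs of $\alpha_{12}$ and $\alpha_{21}$. Again (17) is at least $c\varpi^{1/r}$, and the same contradiction follows.

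*Step 3: the form of $L$.* By Step 2, the value of $\alpha_{12}$ on a path from a fixed frame depends only on the final frame. Its integrand vanishes when $\dot u\perp z_1$. By Step 1, it is therefore a function $f(z_1)$.

When $(u,z_1)$ rotates in its plane, the integrand of $\alpha_{12}$ is the derivative of $z_1^TL(z_2z_2^T)z_1$. So this quantity minus $f(z_1)$ is a function $\tilde f(z_2)$. Extending $f$ and $\tilde f$ homogeneously of degree two, we get

$$z_1^TL(z_2z_2^T)z_1=f(z_1)\|z_2\|^2+\tilde f(z_2)\|z_1\|^2\qquad\text{if }z_1^Tz_2=0 .$$

Thus $f$ and $\tilde f$ are quadratic forms on every hyperplane. Any two vectors lie in a hyperplane, so the parallelogram law shows that they are quadratic forms on $R^m$. Write $f(z)=z^T\Gamma z$ with $\Gamma$ symmetric, and $\tilde f(z)=\ell(zz^T)$ with $\ell$ linear.

The difference of the two sides is now a biquadratic polynomial vanishing on the zero set of the irreducible indefinite form $z_1^Tz_2$. It is therefore divisible by that form, and equals $2(z_1^Tz_2)(z_1^TSz_2)$ for some matrix $S$. By linearity,

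$$L(X)=SX+XS^T+(\operatorname{tr}X)\Gamma+\ell(X)I .$$

Last, take the great circle $u=o_1\cos t+o_2\sin t$, with $o_1,o_2$ orthonormal and $z_1=\dot u$. Then

$$0=\alpha_{11}=-2\int_0^{2\pi}u^T(S+\Gamma)\dot u\,dt=-2\pi\,o_1^T(S-S^T)o_2 .$$

So $S$ is symmetric, and (10) follows. ∎

**Lemma 7.** *Let $m\ge3$, and let (10) hold near $B^*$. After $W$ is multiplied by a suitable smooth positive function, $G=W^{-1}$ and $S$ are smooth near $B^*$ and satisfy*

$$G'[X]=-SXG-GXS,\qquad S'[X]=-SXS+\kappa\,GXG\qquad\text{if }\operatorname{tr}(GX)=0, \tag{18}$$

*where $\kappa$ is a smooth scalar function.*

*Proof.* Suppose that $SX+XS$ is a multiple of $I$ for every traceless $X$. Diagonalizing $S$ and using off-diagonal $X$ gives $S_{ii}+S_{jj}=0$ for all $i\ne j$. As $m\ge3$, this forces $S=0$. So (10) determines $S$, and $\ell$ on the hyperplane $\operatorname{tr}(GX)=0$, uniquely. Being the unique solution of a linear system with smooth coefficients, they are smooth.

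Let $\beta=dB$, a matrix of one-forms. On these hyperplanes, (10) reads

$$dG=-S\beta G-G\beta S-\ell G. \tag{19}$$

For $X,Y$ in the hyperplane, $\operatorname{tr}(G'[X]Y)=-2\operatorname{tr}(SXGY)$ is symmetric in $X$ and $Y$. By the Frobenius theorem, the hyperplanes are tangent to a foliation.

Take the exterior derivative of (19) on a leaf, and substitute (19) for $dG$. With $\Xi=dS+S\beta S$, the result is

$$\Xi\wedge\beta G-G\beta\wedge\Xi+d\ell\;G=0 .$$

Normalize at a point and write $X\circ Y=XY+YX$. Then, for traceless symmetric $X,Y$,

$$X\circ\Xi(Y)-Y\circ\Xi(X)=d\ell(X,Y)\,I. \tag{20}$$

Fix an orthonormal basis and distinct indices $i,j,k$. Let $X$ range over traceless diagonal matrices. The $(j,k)$ entry of (20), with $Y$ diagonal and $Y_{jj}+Y_{kk}=1$, shows that $\Xi(X)_{jk}$ is a fixed multiple of $X_{jj}+X_{kk}$. Now let $Y$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. The $(i,k)$ entry shows that $\Xi(X)_{jk}$ is a fixed multiple of $X_{ii}+X_{kk}$. These two functionals are independent, so $\Xi(X)_{jk}=0$.

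Thus $\Xi(X)$ is diagonal in every orthonormal eigenbasis of $X$. For a unit vector $z$ and $X_z=zz^T-I/m$, this means that $\Xi(X_z)=\kappa_zX_z+\tau_zI$. By (20),

$$(\kappa_{z'}-\kappa_z)X_z\circ X_{z'}+2\tau_{z'}X_z-2\tau_zX_{z'}$$

is a multiple of $I$. If $z,z'$ are neither parallel nor orthogonal, then $X_z\circ X_{z'}$, $X_z$, $X_{z'}$ and $I$ are linearly independent. So $\tau_z=0$, and $\kappa_z$ does not depend on $z$. The $X_z$ span the traceless matrices. Hence $\Xi=\kappa G\beta G$ and $d\ell=0$ on each leaf.

In a foliation chart, integrate $\ell$ along the leaves from a transversal. This gives a smooth function $\chi$ with $d\chi=\ell$ on leaves. Replacing $W$ by $e^{-\chi}W$ removes $\ell$ from (19), keeps $S$, and rescales $\kappa$. ∎

**Lemma 8.** *Suppose either that $m\ge3$ and conditions (i) and (ii) of Theorem 2 hold, or that $m=2$ and (8) holds for a regular $\rho$. Then there is a regular error measure $V$ such that, for $B,H$ near $B^*$ and $\bar B\in U(B,s,Hs)$,*

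$$V(\bar B,H)\le V(B,H)-\delta^2. \tag{21}$$

*Proof.* In both cases (9) holds, by Lemma 5 if $m=2$. Put $\omega=(1-\theta)/2$ and $N_0=\|\cdot\|_{\rm tr}+\omega\|\cdot\|_F$. Let $\epsilon=\|B-H\|$, which we may assume is positive. Then $\delta$ and $\|\bar B-H\|$ are $O(\epsilon)$.

First let $m\ge3$. Rescale $W$ as in Lemma 7, which changes only the constant $C$ in (9). With $E=B-H$, $S=S(B)$ and $G=G(B)$, define

$$\Psi(B,H)=(I-ES)^{-1}E,\qquad V(B,H)=N_0(G^{1/2}\Psi G^{1/2}).$$

This is a regular error measure. Its weight is $(I-ES)^{1/2}W(B)(I-SE)^{1/2}$, with the square roots defined by power series.

Normalize at $\bar B$, and decompose $D=B-\bar B$ as in (11). From now on write $S=S(\bar B)$ and $X=\Psi(\bar B,H)$. Then $Xu=0$ and $X=O(\epsilon)$. By (12), both $K$ and $\operatorname{tr}D$ are $O(|a|+\delta^2)$. Differentiation at $\bar B$ gives

$$\Psi'[D]=(I+XS)D(I+SX)+XS'[D]X .$$

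For $D$, the identities (18) hold up to $O(|\operatorname{tr}D|)$. Using also $XDX=XKX$, we obtain

$$\Psi(B,H)=X+D+XSD+DSX+O(\epsilon|a|+\delta^2),$$

$$G(B)=TT^T,\qquad T=I-SD+O(|a|+\delta^2).$$

Therefore $V(B,H)=N_0(M)$, where

$$M=T^T\Psi(B,H)T=X+auu^T+bu^T+ub^T+K+O(\epsilon|a|+\delta^2). \tag{22}$$

Deleting the off-diagonal blocks of a symmetric matrix does not increase its trace norm. Together with (12), this gives

$$\|M\|_{\rm tr}\ge\|X\|_{\rm tr}+(1-\theta)|a|-C(\epsilon|a|+\delta^2).$$

The terms $X$, $auu^T$ and $bu^T+ub^T$ are orthogonal in the Frobenius inner product, so

$$\|M\|_F\ge\big(\|X\|_F^2+a^2+2\|b\|^2\big)^{1/2}-|a|-C(\epsilon|a|+\delta^2).$$

The square root is at least $\|X\|_F+c\delta^2/\epsilon$. Since $V(\bar B,H)=N_0(X)$, we conclude that

$$V(B,H)-V(\bar B,H)\ge(\omega-C\epsilon)|a|+(c\omega/\epsilon-C)\delta^2 .$$

This proves (21) for small $\epsilon$.

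Now let $m=2$. Take $V=N_0(\Phi)$, normalize at $\bar B$, and put $X=\Phi(\bar B,H)$. Let $\tilde u=u+O(\epsilon)$ be its null vector as in Lemma 5, and let $z\perp\tilde u$ be a unit vector. The matrix $Y=\Phi'[bu^T+ub^T]$ has $\tilde u^TY\tilde u=0$.

We also have $z^TYz=0$. This is clear if $X=0$. Otherwise, the left side of (14) equals $\varphi(1,0)\,|z^TXz+tz^TYz|+O(t^2)$, and (14) forces the claim.

Hence $Y=\tilde b\tilde u^T+\tilde u\tilde b^T$, with $\tilde b\perp\tilde u$ and $\|\tilde b\|=(1+O(\epsilon))\|b\|$. So $M=\Phi(B,H)$ has the form (22), with $\tilde u,\tilde b$ in place of $u,b$, and the same estimates apply. ∎

*Proof of Theorem 2.* Sufficiency is Lemma 8. For necessity, Lemma 5 gives (i).

Along a solution of (16), put $B(t)=H+E(t)$. Then $B(t)u(t)=Hu(t)$. After normalizing at $B(t)$, the velocity $\dot B$ has the form $bu^T+ub^T$ with $b\perp u$. By (14), the Lipschitz function $t\mapsto\rho(B(t),H)$ has derivative zero wherever it is differentiable, so it is constant. Hence $\|E(t)\|\le C\|E(0)\|$, and Lemma 6 gives (ii). ∎

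*Proof of Theorem 1.* By Theorem 2 and Lemma 8, inequality (21) holds. The rest follows the pattern of [14].

Put $e_k=\|x_k-x^*\|$ and $n_k=\|c(x_k)\|$. While $x_k$ and $B_k$ are near $x^*$ and $B^*$, Taylor expansion gives $x_{k+1}-x_k=O(e_k)$ and

$$s_k=-B_k^{-1}g_k+O(e_k^2),\qquad q_k=O(n_k+e_k^2),\qquad g_{k+1}=g_k+B^*s_k+O(n_k+e_k^2).$$

By (A2) and (A4), $e_k$ is comparable to $\|g_k\|+n_k$. Hence, for some constant $C_1$,

$$e_{k+1}\le C_1\big(\|(B_k-B^*)s_k\|+n_k+e_k^2\big),\qquad n_{k+1}\le C_1e_k^2. \tag{23}$$

It follows that $e_k+2C_1n_k$ is at least halved at each iteration, as long as $e_k$ and $\|B_k-B^*\|$ are small.

Since $c'_{k+1}Z_{k+1}=0$, the term $c_k'^T\lambda_k$ in Step 3 can be replaced by $-(c'_{k+1}-c'_k)^T\lambda_k$. This gives

$$y_k=B^*s_k+O(e_k\|x_{k+1}-x_k\|+\|q_k\|).$$

Put $\gamma_k=e_k+\eta(k+1)^{-1-\nu}$. When (5) holds, the matrix $H_k=B^*+\Delta(s_k,y_k,B^*,s_k)$ satisfies $H_ks_k=y_k$ and $H_k=B^*+O(\gamma_k)$.

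Let $V_k=V(A_k+Q(x^*),B^*)$, which is comparable to $\|A_k-A^*\|$. Apply (21) with $H=H_k$. As $V$ is Lipschitz continuous in both arguments,

$$V_{k+1}\le V_k-\delta_k^2+C\gamma_k,\qquad \delta_k=\frac{\|y_k-(A_k+Q_{k+1})s_k\|}{\|s_k\|}. \tag{24}$$

At the other iterations, $V_{k+1}=V_k$. Also $B_k=A_k+Q_j$, where $j\le k$ is the index at which $B$ was last set. Induction now shows, for small $\varepsilon$, that $e_k\le C\varepsilon2^{-k}$ and $\|B_k-B^*\|+V_k\le C\varepsilon$ for all $k$.

Summing (24) shows that $\sum\delta_k^2<\infty$ over the updating iterations. Along them,

$$\|(A_k-A^*)s_k\|\le(\delta_k+C\gamma_k)\|s_k\|,$$

which is (4). If there are infinitely many updates, then $j\to\infty$, and so $\|(B_k-B^*)s_k\|=o(e_k)$ along them. At a skipped update,

$$\|s_k\|\le\eta^{-1}(k+1)^{1+\nu}\|q_k\|=O(k^{1+\nu}e_{k-1}^2)=o(e_{k-1}).$$

In both cases (23) gives $e_{k+1}=o(e_{k-1})$.

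For affine or absent constraints, $n_k=0$ and $q_k=0$ for $k\ge1$. Then (5) holds until $x^*$ is reached, and (23) gives $e_{k+1}=o(e_k)$. ∎

*Proof of Theorem 3.* We use the theorem of Kakutani [10] in the form given by James [9]: a norm on $R^m$, $m\ge3$, is Euclidean if every hyperplane through the origin is the range of a projection of norm one.

Put $u=s/\|s\|$ and scale $v$ so that $v^Tu=1$. For $y=Hs$, formula (6) gives

$$\bar B-H=(I-vu^T)(B-H)(I-vu^T)^T .$$

Take $B_0=H+\epsilon zz^T$ and let $\epsilon\to0$. It follows that all finite products $T$ of the projections $T_u=I-v(u,Hu,H)u^T$ are uniformly bounded. In the norm $\sup_T\|Tz\|$, with the empty product included, each $T_u$ has norm one and range $u^\perp$.

This norm is therefore $(z^TW(H)^{-1}z)^{1/2}$ for some positive definite $W(H)$. Each $T_u$ is an orthogonal projection for it, which means that

$$W(H)u=\big(u^TW(H)u\big)\,v(u,Hu,H).$$

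Take these linear equations for the coordinate vectors and their normalized sum, and add $\operatorname{tr}W=1$. They determine $W(H)$ uniquely, so $W$ is smooth. Since $v$ changes by $O(\delta)$ when $y$ is replaced by $Bs$, (9) holds with $\theta=0$.

Now update with the steps $u(t_j)$, where the $t_j$ have spacing $h$. The errors $E_j=B_j-H$ satisfy $E_ju(t_j)=0$, and hence

$$E_{j+1}=E_j-h\,(E_j\dot u\,v^T+v\,\dot u^TE_j)+O(h^2).$$

This is Euler's method for (16). Letting $h\to0$ gives the hypothesis of Lemma 6, so (10) holds. Theorems 2 and 1 complete the proof. ∎

## 5. Examples

We first show that the trace norm must be excluded. Write $(Bs-y)/\|s\|=au+b$, with $u=s/\|s\|$ and $b\perp u$. Define

$$\bar B=B-auu^T-bu^T-ub^T+a\,\frac{bb^T}{\|b\|^2}, \tag{25}$$

omitting the last term if $b=0$. This is PSB plus a term that restores the trace. For $b\ne0$ it is the rank-two formula (6) with

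$$v=u-\frac{a}{\|b\|+(a^2+\|b\|^2)^{1/2}}\;\frac b{\|b\|}.$$

**Theorem 9.** *Let $m\ge2$. For all $B,H,y$ and $s\neq0$, the update (25) satisfies*

$$\|\bar B-H\|_{\rm tr}\le\|B-H\|_{\rm tr}+4\|y-Hs\|/\|s\| .$$

*There is a linear least squares problem with linear constraints, satisfying (A1)–(A4), with the following property. For every $\tau>0$, Algorithm 1 with this update has runs starting arbitrarily near $x^*$, with $\|A_0-A^*\|=\tau$, such that*

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=\frac{\tau}{\sqrt{(1+\tau)(2+\tau)}}\qquad\text{for all }k.$$

*Proof.* Put $E=B-H$, $\Pi=I-uu^T$ and $\zeta=(y-Hs)/\|s\|$. The error of the PSB update is

$$\Pi E\Pi+\zeta u^T+u\zeta^T-(\zeta^Tu)uu^T .$$

The extra term in (25) has trace norm at most $|a|\le|u^TEu|+\|\zeta\|$. The inequality follows from $\|\Pi E\Pi\|_{\rm tr}+|u^TEu|\le\|E\|_{\rm tr}$.

Take $F(x)=x$ and $\mu=1$, and constrain all but the first $m$ coordinates to be zero. Let $Z$ consist of the first $m$ coordinate vectors, start at a feasible point, and identify the feasible set with $R^m$. Then $x^*=0$, $Q=B^*=I$, $A^*=0$, $y_k=s_k$ and $q_k=0$.

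Suppose that $A_k=\tau z_kz_k^T$, where $z_k$ is a unit vector making an angle $\phi$ with $s_k\ne0$, and $\tan^2\phi=1+\tau$. For $k=0$ we arrange this by choosing $s_0$ and setting $x_0=-B_0s_0$.

Then $b\ne0$. So $A_{k+1}$ has trace $\tau$, annihilates $s_k$, and has its range in the plane of $z_k$ and $s_k$. Hence $A_{k+1}=\tau z_{k+1}z_{k+1}^T$, where $z_k=\cos\phi\,u+\sin\phi\,z_{k+1}$ and $u=s_k/\|s_k\|$.

The point $x_{k+1}=-A_ks_k$ is a nonzero multiple of $z_k$. So $s_{k+1}$ is a nonzero multiple of

$$B_{k+1}^{-1}z_k=\cos\phi\,u+(1+\tau)^{-1}\sin\phi\,z_{k+1}.$$

Its angle with $z_{k+1}$ has squared tangent $(1+\tau)^2/\tan^2\phi=1+\tau$. The configuration therefore repeats, and

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\frac{\|A_ks_k\|}{\|B_ks_k\|}=\frac{\tau}{\sqrt{(1+\tau)^2+\tan^2\phi}}.\qquad∎$$

Along these runs the Frobenius error is constant. So (3) along one run does not imply (4), and (8) has to be assumed for the rule itself. Nocedal and Yuan [15] found a related loss of superlinear convergence for self-scaling BFGS with unit steps.

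Theorems 1 and 2 also give convergence results with little computation. For $m\ge3$, each of the following rules satisfies (9) and (10), so Theorem 1 applies to it.

1. Formula (6) with $v=W(B)s$, where $W(B)=\beta_0I+\beta_1B+\beta_2B^2$ is positive definite at $B^*$. Here $S=(\frac12\beta_1I+\beta_2B)W^{-1}$. Up to terms $O(\delta^2)$, this family contains PSB, DFP and BFGS. It also contains $v=(I+B^2)s$.

2. The rule that takes the symmetric rank-one update when $a\ne0$ and $\|b\|^2\le\theta a^2$, for a fixed $\theta\in(0,1)$, and PSB otherwise. Here $W=I$, and $R$ is $-bb^T/a$ or $0$.

3. BFGS applied to the partially sized matrix $(s^Ty/s^TBs)^\sigma B$, for a fixed $|\sigma|<1/(m-1)$. Here $W=B$ and $\theta=(m-1)|\sigma|$.

## 6. Conclusions

The two general conditions of [12] reduce to one. If a secant rule has bounded deterioration for all nearby Hessians in a regular error measure, then the Dennis–Moré condition at the updating iterations and local two-step superlinear convergence follow. Among unitarily invariant norms, the multiples of the trace norm are the only exceptions. In projected dimension at least three, (9) and (10) describe exactly which rules are covered, and for smooth rank-two formulas stability alone suffices. These results are local, and they do not address the identification of the active set or the acceptance of full steps.

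## References

[1] Broyden, C. G., Dennis, J. E., and Moré, J. J., 1973. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, **12** 223–245.

[2] Byrd, R. H. and Nocedal, J., 1989. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, **26** 727–739.

[3] Coleman, T. F. and Conn, A. R., 1982. Nonlinear programming via an exact penalty function: Asymptotic analysis. *Math. Program.*, **24** 123–136.

[4] Dennis, J. E., Martínez, H. J., and Tapia, R. A., 1989. Convergence theory for the structured BFGS secant method with an application to nonlinear least squares. *J. Optim. Theory Appl.*, **61** 161–178.

[5] Dennis, J. E. and Moré, J. J., 1974. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, **28** 549–560.

[6] Dennis, J. E. and Walker, H. F., 1981. Convergence theorems for least-change secant update methods. *SIAM J. Numer. Anal.*, **18** 949–987.

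[7] Engels, J. R. and Martínez, H. J., 1991. Local and superlinear convergence for partially known quasi-Newton methods. *SIAM J. Optim.*, **1** 42–56.

[8] Evans, L. C. and Gariepy, R. F., 1992. *Measure Theory and Fine Properties of Functions*. CRC Press.

[9] James, R. C., 1947. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.*, **53** 559–564.

[10] Kakutani, S., 1939. Some characterizations of Euclidean space. *Japan. J. Math.*, **16** 93–97.

[11] Mahdavi-Amiri, N. and Bartels, R. H., 1989. Constrained nonlinear least squares: An exact penalty approach with projected structured quasi-Newton updates. *ACM Trans. Math. Software*, **15** 220–242.

[12] Mahdavi-Amiri, N. and Bidabadi, N. Superlinear projected structured exact penalty secant methods for constrained nonlinear least squares. Faculty of Mathematical Sciences, Sharif University of Technology.

[13] Martínez, J. M., 1990. Local convergence theory of inexact Newton methods based on structured least change updates. *Math. Comp.*, **55** 143–167.

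[14] Nocedal, J. and Overton, M. L., 1985. Projected Hessian updating algorithms for nonlinearly constrained optimization. *SIAM J. Numer. Anal.*, **22** 821–850.

[15] Nocedal, J. and Yuan, Y., 1993. Analysis of a self-scaling quasi-Newton method. *Math. Program.*, **61** 19–37.

[16] Rodomanov, A. and Nesterov, Y., 2022. Rates of superlinear convergence for classical quasi-Newton methods. *Math. Program.*, **194** 159–190.
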